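# The Optimal Deterministic Convergence Exponent for Ill-Conditioned Least Squares over an Arbitrary Bounded Convex Set

Claude

*Autonomous unpublished manuscript*

**Abstract** We study how many multiplications by $A$ and $A^*$ are needed to minimize $g(u)+\frac12\|Au-f\|^2$, where $g$ is a fixed, known convex function with bounded domain. Algorithms are deterministic, and computations that do not involve $A$ are free. The worst case is taken over bounded data $f$ and over all operators with singular values $\sigma_j(A)\le j^{-a}$, where $a\ge0$. When $g$ is the indicator of any bounded closed convex set $K$, the optimal objective error after $k$ multiplications has decay exponent exactly $1+2p+2a$. Here $p$ measures how well separated a deep binary tree of points in $K$ can be. If the entropy numbers of $K$ have decay exponent $s>1/2$, the optimal exponent is $2+2s+2a$. For general $g$, trees in the approximate faces of $g$ bound the optimal exponent from above, and this bound is attained whenever it is at most $3+2a$. The rates are achieved by a level method built on a low-rank approximation to $A^*A$. Its auxiliary steps are not claimed to be computationally efficient.

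**Keywords** Convex optimization · Inverse problems · Matrix–vector complexity · Metric entropy · Total variation

**Mathematics Subject Classification** 90C25 · 90C60 · 65J22 · 41A46

## 1 Introduction

This paper concerns the problem

$$\min_u\ \Phi(u):=g(u)+\tfrac12\|Au-f\|^2, \tag{1.1}$$

where $g$ is convex and explicitly known, and $A$ is available only through multiplications by $A$ and $A^*$. In parallel magnetic resonance imaging (PMRI), $g$ is a total variation term, $A$ is dense and ill-conditioned, and these multiplications dominate the cost.

Hager, Ngo, Yashtini, and Zhang [8] designed their alternating direction approximate Newton method for this situation. It replaces $A^*A$ by a Barzilai–Borwein multiple of the identity and makes no such approximation in the regularizing term. They prove convergence, and their experiments show a large gain over steps based on $\|A\|$. An $O(1/k)$ rate for a related method appears in [9]. Behind this work lies a basic question: for a given regularizer and a given degree of ill-conditioning, how few multiplications suffice?

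Accelerated proximal gradient methods give error $O(k^{-2})$ after $k$ multiplications [2], and this is optimal over a Euclidean ball [17]. It is not optimal over other sets. Ouyang [18] recently obtained $O(k^{-3})$ for quadratics over the $\ell_1$ ball. Martínez-Rubio et al. [15] and Loginov et al. [13] obtained this rate, up to logarithms, for smooth convex functions, matching a lower bound of Guzmán and Nemirovski [7]. In another direction, Karmarkar, O'Carroll, and Sidford [10] showed that a Schatten norm bound on $A$ reduces the number of multiplications for composite problems over Euclidean balls. These results establish optimality for particular geometries.

We determine the optimal deterministic exponent for every bounded closed convex constraint set $K$. Let $t_j(K)$ be the largest gap with which $2^j$ points of $K$ can be repeatedly halved by hyperplanes, and let $p$ be the decay exponent of $t_j(K)$. For operators with $\sigma_j(A)\le j^{-a}$, the optimal error has decay exponent

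$$1+2p+2a.$$

No symmetry, smoothness, or compactness of $K$ is required. When the entropy exponent $s$ of $K$ exceeds $1/2$, the formula becomes $2+2s+2a$, so known entropy estimates yield optimal convergence exponents directly. Entropy alone cannot give the general answer, since the $\ell_1$ ball is not compact in $\ell_2$ and yet has exponent $3$ when $a=0$.

For a general regularizer with bounded domain we prove upper and lower bounds in terms of its approximate faces. They determine the exponent whenever the geometric bound is at most $3+2a$. Above that value, we prove that they match only for constraints and for penalties treated uniformly in their weight.

Several ingredients come from earlier work.

- The numbers $t_j$ are the inverse of the sequential fat-shattering dimension [20], which Bullins et al. [5] use to obtain upper bounds for nonsmooth objectives.
- Lemma 3.4 adapts arguments from online learning [1, 3, 12], and Lemma 3.6 follows Milman and Pisier [16].
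- The algorithm is a level method [11]. Its treatment of large singular values follows the principle of [10] that a failed smoothness test reveals a large component of $A$.
- The lower bound uses a resisting oracle and a bidiagonal operator in the tradition of [17]. The difficulty here is to keep the hidden solution in a prescribed convex set while answering every query exactly.

Section 2 describes the algorithm. Section 3 states and proves the complexity theorems, and Sect. 4 applies them to imaging.

### 1.1 Notation

The unknown lies in a separable real Hilbert space $\mathcal H$, and the data lie in $\ell_2$. Complex spaces are regarded as real ones. The function $g$ is proper, lower semicontinuous, and convex, with domain in the unit ball. Its nonempty sublevel sets are therefore weakly compact.

For a finite-dimensional subspace $V$, we write $P_V$ for the orthogonal projector onto $V$ and $\Pi_V=I-P_V$. The entropy number $\rho_j(Q)$ is the infimum of the radii for which $2^j$ balls cover $Q$. For finite-dimensional $Q$, the Gaussian width is $w(Q)=\mathbb E\sup_{u\in Q}\langle\xi,u\rangle$, where $\xi$ is standard Gaussian. We put $L_n=\log_2(2n+1)$. The constants $C$ and $c$ are absolute, except in Part 3 of Sect. 3 and in Sect. 4.

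Fix a known sequence $1=\sigma_1\ge\sigma_2\ge\cdots>0$. The operator $A$ is *allowed* if

$$\sigma_j(A):=\inf\{\|A-R\|:\operatorname{rank}R<j\}\le\sigma_j\quad\text{for all }j.$$

One *multiplication* returns $(Ax,A^*y)$ for a chosen pair $(x,y)$. Let $\mathcal E_k(M)$ be the infimum, over deterministic algorithms that know $g$ and $f$ and use $k$ multiplications, of the worst error $\Phi(\hat u)-\min\Phi$ over allowed $A$ and $\|f\|\le M$.

A *tree of depth $0$* is a point. A *tree of depth $j+1$ and gap $t$* is the union of two trees of depth $j$ and gap $t$ for which some unit vector $e$ satisfies $\langle e,u-u'\rangle\ge t$ for all $u$ in the first and $u'$ in the second. The points are its *leaves*. Let $t_j(Q)$ be the supremum of the gaps of trees of depth $j$ in $Q$, or $0$ if there are none. This is nonincreasing in $j$ and monotone in $Q$. Set

$$\omega_n(Q)=\inf_{\dim W\le n}\ \sum_{j=1}^n t_j(\Pi_WQ).$$

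Finally, the *approximate face* of $g$ with slope $z$ and tolerance $\varepsilon$ is

$$F(z,\varepsilon)=\Big\{u:\ g(u)-\langle z,u\rangle\le\varepsilon+\min_v\big(g(v)-\langle z,v\rangle\big)\Big\}.$$

## 2 Proposed Algorithm

The algorithm maintains a finite-dimensional subspace $S$ on which $A$ is known. Let $P$ be the orthogonal projector onto $\operatorname{span}(f)+AS$, and define

$$\Phi_S(u)=g(u)+\tfrac12\|P(Au-f)\|^2,\qquad E=A^*(I-P)A .$$

Then $\Phi(u)=\Phi_S(u)+\frac12\langle u,Eu\rangle$, and $E$ vanishes on $S$. Thus $\Phi_S$ is a lower model of $\Phi$ in which $A^*A$ is replaced by $A^*PA$. It can be evaluated from stored vectors.

To *learn* a vector $v$ means to add it to $S$. This costs two multiplications. It leaves $E$ unchanged if $Ev=0$, and otherwise replaces $E$ by

$$E-\frac{(Ev)(Ev)^*}{\langle v,Ev\rangle}. \tag{2.1}$$

Learning can only increase $\Phi_S$.

We also need a rule for choosing a central point of a convex set. Fix $\eta>0$ and a subspace $W$. For nonempty bounded closed convex sets $G$, define $D(G)$ recursively. We always have $D(G)\ge0$. We have $D(G)\ge j+1$ if, for every $c\in\mathcal H$, some nonempty closed convex $G'\subseteq G$ satisfies

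$$D(G')\ge j\quad\text{and}\quad\operatorname{dist}(c+W,G')>\eta .$$

The function $D$ is monotone under inclusion. If $D(G)$ is finite, there is a point $c$ such that $D(G')<D(G)$ for every nonempty closed convex $G'\subseteq G$ with $\operatorname{dist}(c+W,G')>\eta$. We call $c$ a *center* of $G$.

**Algorithm 1: Level Method with an Approximate Hessian**

*Parameters:* an integer $n\ge1$ and $\varepsilon>0$. Start with $S=\{0\}$, let $x$ minimize $\Phi_S$, and learn $x$.

**Step 1** Set $\ell=\min\Phi_S$ and $\delta=\Phi(x)-\ell$. If $\delta\le\varepsilon$, return $x$. Otherwise set $\eta=\sqrt{n\delta}/(10\sigma_n)$ and start an empty list. Let $G$ denote the set $\{u:\Phi_S(u)\le\ell+\delta/2\}$, which shrinks as $S$ grows. Choose $W$ with $\dim W\le n$ and

$$3L_n\sum_{j=1}^n t_j(\Pi_WG)<n\eta, \tag{2.2}$$

and learn a basis of $W$.

**Step 2** If $G$ is empty, go to Step 1.

**Step 3** If $\operatorname{dist}(G,S)>\eta$, learn a center of $G$ and go to Step 2.

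**Step 4** Choose $u\in G$ such that $v=\Pi_Su$ has $\|v\|\le\eta$. If $\langle v,Ev\rangle>4\sigma_n^2\|v\|^2$, learn $Ev$ and go to Step 2.

**Step 5** Append $u$ to the list and learn $u$. If the list has fewer than $n$ entries, go to Step 2. Otherwise replace $x$ by their average and go to Step 1.

A *phase* runs from one visit to Step 1 to the next. Acceleration comes from Step 5: the modeling errors at the listed points are mutually orthogonal, so averaging reduces them by a factor $\sqrt n$.

## 3 Convergence Analysis

We first give nonasymptotic bounds that hold for every $g$ and every sequence $(\sigma_j)$.

**Theorem 3.1**

*(a) Let $\|f\|\le M$, let $A$ be allowed, and let $0<\varepsilon<1/2$. Suppose that*

$$30L_n\,\sigma_n\,\omega_n(F(z,\delta))<n^{3/2}\sqrt\delta\quad\text{for all }\delta\in[\varepsilon,1]\text{ and }\|z\|\le M+1. \tag{3.1}$$

*Then Algorithm 1 is well defined. After at most $Cn\log(1/\varepsilon)$ multiplications it returns $x$ with $\Phi(x)-\min\Phi\le\varepsilon$.*

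*(b) Let $k\ge0$ and $\sigma=\sigma_{k+3}$. Suppose that $F(z,\varepsilon)$ contains a tree of depth $d\ge1$ and gap $t>0$, where $d\ge3(k+2)\log_2(30d/(\sigma t))$. Then*

$$\mathcal E_k(\|z\|+2)\ge\frac{\sigma^2t^2}{250(k+2)}-\varepsilon .$$

Now take $\sigma_j=j^{-a}$ with $a\ge0$, and define

$$\gamma_{\rm opt}=\sup\{\gamma:\ \mathcal E_k(M)=O(k^{-\gamma})\text{ for every }M\}.$$

Write $t_j(M,\varepsilon)=\sup_{\|z\|\le M}t_j(F(z,\varepsilon))$. Call $\gamma>0$ *admissible* if

$$t_j(M,j^{-\gamma})=O\big(j^{(1+2a-\gamma)/2}\big)\quad\text{for every }M,$$

and let $\gamma_{\rm tree}$ be the supremum of the admissible values. For a set $K$, put

$$p(K)=\sup\{p:t_j(K)=O(j^{-p})\},\qquad s(K)=\sup\{s:\rho_j(K)=O(j^{-s})\}.$$

Infinite values are permitted. The main result is the following.

**Theorem 3.2** *Let $\sigma_j=j^{-a}$.*

*(i) For every $g$ as in Sect. 1.1,*

$$\min\{\gamma_{\rm tree},\,3+2a\}\le\gamma_{\rm opt}\le\gamma_{\rm tree}.$$

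*(ii) If $g$ is the indicator of a nonempty closed convex subset $K$ of the unit ball, then*

$$\gamma_{\rm opt}=\gamma_{\rm tree}=1+2p(K)+2a .$$

*(iii) If in addition $s(K)>1/2$, then $\gamma_{\rm opt}=2+2s(K)+2a$.*

The proofs use four lemmas. The first limits the effect of the large singular values.

**Lemma 3.3** *The test in Step 4 holds at most $2n$ times during the entire run.*

*Proof* Put $\lambda=\sigma_n^2$ and $R=E(E+\lambda I)^{-1}$. By (2.1) and the Sherman–Morrison formula, learning a vector $y$ with $Ey\ne0$ subtracts from $R$ the positive semidefinite operator

$$(Ry)(Ry)^*/\langle y,Ry\rangle .$$

Its trace is at least $\langle y,Ry\rangle/\|y\|^2$. When the test holds, $y=Ev$, and

$$\frac{\langle y,Ry\rangle}{\|y\|^2}=1-\lambda\frac{\langle Ev,(E+\lambda I)^{-1}Ev\rangle}{\|Ev\|^2}\ge1-\lambda\frac{\langle v,Ev\rangle}{\|Ev\|^2}\ge1-\frac{\lambda\|v\|^2}{\langle v,Ev\rangle}>\frac34 .$$

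Suppose that this happens $m>n$ times. The sum of the $m$ subtracted operators has rank at most $m$ and is dominated by the initial $R$. Since $E\preceq A^*A$, the min–max principle shows that the eigenvalues of this sum are at most $1$, and that those after the $n$th are at most $1/2$. Hence $3m/4\le n+(m-n)/2$, which gives $m\le2n$. ∎

The next lemma limits the number of centers.

**Lemma 3.4** *If $D(G)\ge n$, then $n\eta\le3L_n\sum_{j=1}^nt_j(\Pi_WG)$.*

*Proof* A *cut* is a pair $(e,b)$, where $e\perp W$ is a unit vector and $b\in\mathbb R$. Its *violation* at $u$ is $b-\langle e,u\rangle$.

Suppose that $D(G')\ge j+1$. Apply the definition with $c=u\in G'$ and separate. We obtain a cut whose violation exceeds $\eta$ at $u$ and is nonpositive on an associated set $G''\subseteq G'$ with $D(G'')\ge j$. By weak compactness, finitely many such cuts serve all $u\in G'$. By the minimax theorem, some probability distribution on them has mean violation at least $\eta$ at every point of $G'$.

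Start with $G_1=G$. At step $i=1,\dots,n$, draw two independent cuts from the distribution attached to $G_i$. A fair coin declares one of them *real* and the other a *ghost*. Let $G_{i+1}$ be the set associated with the real cut. Finally, choose $u\in G_{n+1}$ as a function of the real draws.

Conditional on the real draws, the $i$th ghost has the distribution attached to $G_i$, and $u\in G_i$. Let $N_\alpha$ count the ghosts whose violation at $u$ is at least $\alpha$. Then

$$n\eta\le\int_0^\infty\mathbb E N_\alpha\,d\alpha . \tag{3.2}$$

Fix $\alpha>0$. For $V\subseteq G$, let $h(V)$ be the largest depth of a tree of gap $\alpha$ in $\Pi_WV$, with $h(\emptyset)=-1$. Put $T=h(G)$. We claim that

$$\mathbb EN_\alpha\le3L_n\min\{T,n\}. \tag{3.3}$$

This is clear if $T\ge n$. If $T=0$, then $N_\alpha=0$: otherwise $u$ and a point of the set associated with a violated ghost would form a tree of depth one.

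Let $1\le T<n$. Given a cut, let $V^+$ and $V^-$ be the parts of $V$ on which its violation is at most $0$ and at least $\alpha$, respectively. If $V\neq\emptyset$, at least one of them has $h$ smaller than $h(V)$.

For each $J\subseteq\{1,\dots,2n\}$, label the $2n$ cuts in the order drawn, starting with $V=G$. The default label is $+$ if $h(V^-)<h(V)$, and $-$ otherwise. At positions in $J$, reverse the label and replace $V$ by the part with that sign.

One choice of $J$ reverses the label exactly when $u$ belongs to the part opposite to the default label. For this choice, $u$ stays in $V$ and each reversal decreases $h(V)$, so $|J|\le T$. It labels all real cuts $+$ and at least $N_\alpha$ ghosts $-$.

For a fixed $J$, both labels at step $i$ are determined before the $i$th coin is tossed. The probability that all real cuts receive $+$ and at least $r$ ghosts receive $-$ is therefore at most $2^{-r}$. There are at most $(2n+1)^T$ sets with $|J|\le T$, so

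$$\mathbb P(N_\alpha\ge r)\le2^{TL_n-r}.$$

Thus $\mathbb EN_\alpha\le TL_n+2$, which proves (3.3). The integral of $\min\{T,n\}$ over $\alpha>0$ is $\sum_{j\le n}t_j(\Pi_WG)$, and (3.2) completes the proof. ∎

The remaining two lemmas compare trees with classical measures of size. We use the following published facts.

- **(F1)** For unit vectors $e_1,\dots,e_j$, we have $\mathbb P(|\langle e_i,\xi\rangle|<2\text{ for all }i)\ge0.95^j$ [22].
- **(F2)** For bounded $Q\subset\mathbb R^m$, we have $\mathbb E\exp\sup_{u\in Q}(\langle\xi,u\rangle-\|u\|^2/2)\le e^{w(Q)}$ [23].
- **(F3)** A log-concave density on the line is bounded by the reciprocal of its standard deviation [14].
- **(F4)** For compact convex $Q\subset\mathbb R^j$, we have $\operatorname{vol}(Q-Q)\le4^j\operatorname{vol}Q$ [21].
- **(F5)** For a symmetric convex body $Q\subset\mathbb R^m$ with gauge $\|\cdot\|_Q$, some positive definite $U$ satisfies $\mathbb E\|U\xi\|_Q\cdot w(U^{-1}Q)\le Cm\log(m+1)$. This is the $\ell$-position estimate of Figiel, Tomczak-Jaegermann, and Pisier [19, Chaps. 2–3].
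- **(F6)** Sudakov's inequality states that $\rho_j(Q)\le Cw(Q)/\sqrt j$ [19].

**Lemma 3.5** *Let $Q$ be bounded.*

*(i) If $Q$ is finite-dimensional, then $t_j(Q)\le7w(Q)/j$.*

*(ii) $t_{2j}(Q)\le6\rho_j(Q)/\sqrt j$.*

*(iii) If $Q$ is closed and convex and $\dim V=j$, then $\operatorname{vol}(P_VQ)^{1/j}\le40\,t_j(Q)$.*

*Proof* Take a tree of depth $d$ and gap $t$, and multiply it by $4/t$. We work in a finite-dimensional space containing all the vectors involved. The middle separating hyperplanes divide this space into disjoint regions $R_u$, one for each leaf $u$. Each leaf is at distance at least $2$ from the $d$ hyperplanes on its path. If $\mu_u$ is the standard Gaussian measure centered at $u$, then (F1) gives $\mu_u(R_u)\ge0.95^d$.

The left side of (F2), applied to the leaves, is the integral of the pointwise maximum of the densities of the $\mu_u$. Hence $1.9^d\le\exp(4w(Q)/t)$, which proves (i).

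For (ii), take $d=2j$ and cover $Q$ by $2^j$ balls of radius $\rho$. Let $c(u)$ be the rescaled center of a ball containing the leaf $u$. The Cauchy–Schwarz inequality gives

$$\mu_{c(u)}(R_u)\ge\mu_u(R_u)^2e^{-16\rho^2/t^2}.$$

Summing over the leaves yields $2^{2j}\,0.95^{4j}e^{-16\rho^2/t^2}\le2^j$. Thus $t\le6\rho/\sqrt j$.

For (iii), put $v=\operatorname{vol}(P_VQ)^{1/j}$ and assume $v>0$. Consider a convex body in $V$ of volume at least $(v/4)^j$. The Gaussian maximizes entropy for a given covariance, so the uniform measure on this body has standard deviation at least $v/(4\sqrt{2\pi e})$ in some direction. Remove the slab of width $v/40$ centered at the median in that direction. By (F3), each of the two remaining pieces has at least a quarter of the volume.

Starting from $P_VQ$, repeat this splitting through $j$ levels and choose a point in each final piece. Preimages of these points in $Q$ form a tree of depth $j$ and gap $v/40$. ∎

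**Lemma 3.6** *Let $K$ be bounded, closed, and convex, and suppose that*

$$\tau_n:=\sum_{j>n/4}t_j(K)\log(j+1)<\infty .$$

*For each $\beta>0$, there are a subspace $W$ with $\dim W\le n$ and a finite-dimensional set $Q$ such that $\Pi_WK$ lies within distance $\beta$ of $Q$ and $w(Q)\le C\tau_n+\beta$. Consequently, $\omega_n(K)\le CL_n\tau_n$.*

*Proof* The set $K$ lies within distance $\beta$ of some finite-dimensional subspace $V_0$. Otherwise it would contain, for each $j$, a $j$-simplex of volume at least $\beta^j/j!$. Lemma 3.5(iii) would then give $t_j(K)\ge\beta/(40j)$, contradicting $\tau_n<\infty$.

Let $V$ have dimension $m>n$, and put $j=\lceil m/2\rceil$ and $Z=P_V(K-K)$. If $Z$ has empty interior in $V$, add a small ball; this changes widths and volumes of projections arbitrarily little.

Take $U$ from (F5) for $Z$. Let $V'$ be spanned by eigenvectors for its $j$ largest eigenvalues, and let $\nu$ be the smallest of these eigenvalues. The expected norm of a Gaussian vector is monotone in the variances of its independent coordinates. Therefore

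$$\nu\,\mathbb E\|P_{V'}\xi\|_Z\le\mathbb E\|U\xi\|_Z,\qquad \nu^{-1}w(\Pi_{V'}Z)\le w(U^{-1}Z).$$

Put $b=\mathbb E\|P_{V'}\xi\|_Z$. By Markov's inequality, $2b(Z\cap V')$ has Gaussian measure at least $1/2$ in $V'$. Since the Gaussian density is at most $(2\pi)^{-j/2}$,

$$1/b\le2\operatorname{vol}(P_{V'}Z)^{1/j}\le Ct_j(K),$$

where the last step uses (F4) and Lemma 3.5(iii). Together with (F5), these inequalities give

$$w\big((P_V-P_{V'})K\big)\le Cj\log(j+1)\,t_j(K), \tag{3.4}$$

up to an arbitrarily small error.

Start with $V=V_0$ and repeat until the dimension is at most $n$. Call the last subspace $W$, and set $Q=(P_{V_0}-P_W)K$. Every $j$ that occurs exceeds $n/2$. The right side of (3.4) is at most $C\sum_{j/2<i\le j}t_i(K)\log(i+1)$, and these index ranges have bounded overlap. Subadditivity of $w$ gives $w(Q)\le C\tau_n+\beta$.

By Lemma 3.5(i), $t_i(\Pi_WK)\le7w(Q)/i+2\beta$. Sum over $i\le n$ and let $\beta\to0$. ∎

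The proof of the theorems has three parts:

1. The upper bound in Theorem 3.1(a).
2. The lower bound in Theorem 3.1(b).
3. The exponents in Theorem 3.2.

**Part 1** Initially $\delta\le1/2$, since $\|E\|\le1$ and $\|x\|\le1$. We show that each phase is well defined, has bounded cost, and multiplies $\delta$ by at most $3/4$.

Let $\Phi_0$ and $P_0$ be the model and projector at the start of a phase, and let $u_0$ minimize $\Phi_0$. Put $z=A^*P_0(f-Au_0)$. Then $z\in\partial g(u_0)$, $\|z\|\le M+1$, and

$$\Phi_0(u)-\ell=g(u)-g(u_0)-\langle z,u-u_0\rangle+\tfrac12\|P_0A(u-u_0)\|^2 .$$

Hence $G\subseteq F(z,\delta)$. By (3.1), a subspace $W$ satisfying (2.2) exists. Lemma 3.4 gives $D(G)<n$, so centers exist throughout the phase.

Suppose that Step 3 learns a center $c$, and later in the phase learns another. At the later time, $S$ contains $c+W$ and $\operatorname{dist}(G,S)>\eta$. Thus $D(G)$ has strictly decreased. Step 3 therefore learns at most $n$ centers per phase. Steps 1 and 5 each learn at most $n$ vectors per phase, and Lemma 3.3 controls Step 4.

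If the phase ends in Step 2, then $\min\Phi_S>\ell+\delta/2$, and $\delta$ is at least halved.

Otherwise, let $u_1,\dots,u_n$ be the list, and let $P_i$ be the projector when $u_i$ was selected. Write

$$(I-P_0)(Au_i-f)=w_i+r_i,\qquad w_i=(P_i-P_0)Au_i,\qquad r_i=(I-P_i)Au_i .$$

Membership in $G$ means that

$$\Phi_0(u_i)+\tfrac12\|w_i\|^2\le\ell+\delta/2. \tag{3.5}$$

Since $\Phi_0\ge\ell$, this implies $\|w_i\|\le\sqrt\delta$.

The test in Step 4 did not hold for $u_i$, so $\|r_i\|^2\le4\sigma_n^2\eta^2=n\delta/25$. Once $u_i$ is learned, $r_i$ lies in the range of every later projector. The $r_i$ are consequently orthogonal. With bars denoting averages, $\|\bar r\|\le\sqrt\delta/5$. Convexity and (3.5) give

$$\Phi(\bar u)=\Phi_0(\bar u)+\tfrac12\|\bar w+\bar r\|^2\le\ell+\frac\delta2+\frac\delta5+\frac\delta{50}<\ell+\frac{3\delta}4 .$$

The value $\Phi(\bar u)$ is known because $\bar u\in S$.

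There are $O(\log(1/\varepsilon))$ phases, and the total cost is $O(n\log(1/\varepsilon))$. At termination, $\ell\le\min\Phi$ certifies the accuracy. This proves Theorem 3.1(a).

**Part 2** Fix an algorithm and put $n=k+1$. Let $(x_j,y_j)$, $1\le j\le k$, be its queries. Treat its output $\hat u$ as a last query $(x_n,y_n)=(\hat u,0)$. Set

$$\tau=\frac{\sigma t}{16(n+1)},\qquad \kappa=\frac{\sigma t}8 .$$

We construct $A$ during the run. We maintain a set of *surviving* leaves and a subspace $X$ with an orthonormal basis. Whenever a vector $e$ enters this basis, we *pin* it: we keep a largest group of surviving leaves whose values $\langle e,u\rangle$ lie in one interval of length $\tau$. This retains at least the fraction $\tau/3$. We will have $\dim X\le2n+2$, so any two survivors satisfy

$$\|P_X(u-u')\|\le\tau\sqrt{2n+2}\le t/2. \tag{3.6}$$

We also need an *extension* operation. Suppose that $N\ge2$ leaves survive. Descend from the root, always entering a child with the larger number of survivors. At least $N-1\ge N/2$ survivors are left behind in $d$ steps. Some node therefore has at least $N/(2d)$ survivors in each child.

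Let $e$ be the separating vector at that node. By (3.6), the functional $\langle\Pi_Xe,\cdot\rangle$ separates the survivors in the two children by at least $t/2$. After a change of sign if necessary, it is at least $t/4$ on all survivors in one child. Keep these survivors, normalize $\pm\Pi_Xe$, add it to the basis, and pin it. We have obtained a unit vector $e_j$, orthogonal to the previous $X$, and a number $b_j\ge t/4$ such that

$$|\langle e_j,u\rangle-b_j|\le\tau\quad\text{for every survivor }u. \tag{3.7}$$

Begin with $X=\operatorname{span}(\hat z)$, where $\hat z$ is a unit vector with $z=\|z\|\hat z$. Pin $\hat z$, and let $b_0$ be its value on one survivor. Perform an extension to obtain $e_1$. Choose orthonormal vectors $q,q_0,q_1\in\ell_2$, and give the algorithm

$$f=(b_0+\|z\|)q+\kappa q_0 .$$

Then $\|f\|\le\|z\|+2$.

On receiving $(x_j,y_j)$, add $x_j$ to $X$ and pin the new basis vector, if there is one. Perform an extension to obtain $e_{j+1}$. Choose a unit vector $q_{j+1}$ orthogonal to all the earlier $q$'s and to $y_1,\dots,y_j$.

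There are at most $2n+2$ pinnings and $n+1$ extensions. The number of survivors is always at least

$$2^d(\tau/3)^{2n+2}(2d)^{-(n+1)}=2^d\,(18d/\tau^2)^{-(k+2)} .$$

Since $k+2\le d$ and $\sigma t\le2$, we have $36d/\tau^2\le(30d/(\sigma t))^3$. The hypothesis on $d$ therefore leaves at least two survivors throughout.

Define

$$r_0=\frac{e_1}{b_1},\qquad r_j=\frac{e_{j+1}}{b_{j+1}}-\frac{e_j}{b_j}\quad(1\le j\le n),$$

$$Au=\langle\hat z,u\rangle q+\kappa\sum_{j=0}^n\langle r_j,u\rangle q_j .$$

For $i>j$ we have $r_i\perp x_j$ and $q_i\perp y_j$. Thus the $j$th query can be answered exactly from the vectors already chosen.

The first term of $A$ has norm $1$. The second acts between the orthogonal complements of $\hat z$ and $q$. It has rank at most $k+2$ and norm at most $8\kappa/t=\sigma_{k+3}$. Hence $A$ is allowed.

Up to an additive constant,

$$\Phi(u)=g(u)-\langle z,u\rangle+\tfrac12(\langle\hat z,u\rangle-b_0)^2+\frac{\kappa^2}2\Big[(\langle r_0,u\rangle-1)^2+\sum_{j=1}^n\langle r_j,u\rangle^2\Big].$$

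At $\hat u$, the $n+1$ residuals in the bracket sum to $-1$, because $\hat u\perp e_{n+1}$. The bracket is therefore at least $1/(n+1)$.

At a final survivor $u$, (3.7) bounds each residual by $8\tau/t$, so the bracket is at most $1/(4(n+1))$. The other squared term is at most $\tau^2/2\le\kappa^2/(16(n+1))$. Since $u\in F(z,\varepsilon)$,

$$\Phi(\hat u)-\Phi(u)\ge\frac{5\kappa^2}{16(n+1)}-\varepsilon\ge\frac{\sigma^2t^2}{250(k+2)}-\varepsilon .$$

This proves Theorem 3.1(b).

**Part 3** Constants may now depend on $g$, $M$, and the exponents. For $\gamma>0$, write $\theta=(1+2a-\gamma)/2$.

Suppose that $\gamma$ is not admissible. For some $M$ and infinitely many $d$, an approximate face with $\|z\|\le M$ and tolerance $d^{-\gamma}$ contains a tree of depth $d$ and gap $d^\theta$. For small $c>0$ and large $d$, Theorem 3.1(b) applies with $k=\lfloor cd/\log d\rfloor$. Since $\sigma_{k+3}\ge d^{-a}$,

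$$\mathcal E_k(M+2)\ge d^{-\gamma}\Big(\frac d{250(k+2)}-1\Big)\ge d^{-\gamma}$$

for large $d$. Hence $\gamma_{\rm opt}\le\gamma$, and so $\gamma_{\rm opt}\le\gamma_{\rm tree}$.

If $\gamma$ is admissible and $0<\gamma'<\gamma$, then $\gamma'$ is admissible. Indeed, with $m=\lfloor j^{\gamma'/\gamma}\rfloor$,

$$t_j(M,j^{-\gamma'})\le t_m(M,m^{-\gamma})\le Cj^{(1+2a-\gamma')/2}.$$

Now let $\gamma<3+2a$ be admissible, so that $\theta>-1$. For $\delta\in[\varepsilon,1]$, put $m=\lfloor\delta^{-1/\gamma}\rfloor$. Then $t_j(M+1,\delta)\le C\min\{j,m\}^\theta$ for all $j$. For $n\ge m$ and $\|z\|\le M+1$, the choice $W=\{0\}$ gives

$$\omega_n(F(z,\delta))\le Cnm^\theta\le Cn\,m^{1/2+a}\sqrt\delta .$$

Condition (3.1) holds once $CL_n(m/n)^{1/2+a}<1$. This is true for all $\delta\in[\varepsilon,1]$ with some $n=O(\varepsilon^{-1/\gamma}\log^2(1/\varepsilon))$. Theorem 3.1(a) gives $\gamma_{\rm opt}\ge\gamma$, which completes the proof of (i).

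For the indicator of $K$, we have $F(z,\varepsilon)\subseteq K=F(0,\varepsilon)$. Thus $\gamma_{\rm tree}=1+2p(K)+2a$, and (ii) follows from (i) when $p(K)\le1$.

If $1<p<p(K)$, Lemma 3.6 gives $\omega_n(K)\le Cn^{1-p}L_n^2$. Condition (3.1) then holds whenever

$$Cn^{-1-2p-2a}L_n^6<\varepsilon .$$

Hence $\gamma_{\rm opt}\ge1+2p+2a$. Letting $p$ increase to $p(K)$ proves (ii).

Finally, Lemma 3.5(ii) gives $p(K)\ge s(K)+1/2$. If $s(K)>1/2$, we may therefore choose $1<p<p(K)$. Apply Lemma 3.6 with $\beta=n^{-p}$. By (F6), $\Pi_WK$ is covered by $2^n$ balls of radius $Cn^{1/2-p}L_n$. The unit ball of $W$ is covered by $(3n^p)^n$ balls of radius $n^{-p}$. It follows that

$$\rho_{\lceil CnL_n\rceil}(K)\le Cn^{1/2-p}L_n .$$

Hence $s(K)\ge p(K)-1/2$, and (iii) follows from (ii). ∎

The same estimates give a sharper statement for regular sets. If $t_j(K)$ is comparable to $j^{-p}$ and $M\ge2$, then $\mathcal E_k(M)$ equals $k^{-1-2p-2a}$ up to powers of $\log k$.

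## 4 Application to Parallel MRI

### 4.1 Model

In PMRI, $A$ stacks undersampled Fourier transforms of the image multiplied by the coil sensitivities [8]. After scaling, $A$ is allowed with $a=0$. Any known polynomial decay of its singular values improves the upper bound.

The regularizer in [8] is a penalty with a small weight. Theorem 3.2 extends to penalties when the guarantee must hold uniformly in that weight.

**Corollary 4.1** *Let $\sigma_j=j^{-a}$, and let $K$ be as in Theorem 3.2(ii). Let $\psi$ be convex, lower semicontinuous, and bounded on $K$. Set $g=\alpha\psi$ on $K$ and $g=\infty$ elsewhere. For $M\ge2$, the decay exponent of $\sup_{\alpha>0}\mathcal E_k(M)$ is $1+2p(K)+2a$.*

*Proof* Every approximate face lies in $K$, so the upper bounds in Part 3 hold uniformly in $\alpha$. For each $\varepsilon>0$, we have $F(0,\varepsilon)=K$ when $\alpha$ is small enough. The lower bound then follows from Theorem 3.1(b) as in Part 3. ∎

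### 4.2 Total Variation

Let $K$ consist of the real or complex images on $[0,1]^2$ with $|u|\le1$ and $\mathrm{TV}(u)\le1$. By the $L^1$ Poincaré inequality, the Haar coefficients at each level have $\ell_1$ norm at most $C$. Hence the projection of $K$ onto the first $J$ levels has Gaussian width at most $CJ^{3/2}$. The same inequality and the bound $|u|\le1$ show that the remainder has $L^2$ norm at most $C2^{-J/2}$. Lemma 3.5(i), with $J=\lceil2\log_2j\rceil$, gives

$$t_j(K)\le Cj^{-1}\log^{3/2}j\qquad(j\ge2).$$

Conversely, take $j$ disjoint squares of side $1/(4j)$. The indicators of their unions form a tree in $K$ of depth $j$ and gap $1/(4j)$.

Thus $p(K)=1$, and the optimal exponent is $3+2a$. Pixel images embed as piecewise constant functions with comparable total variation, so the upper bound is independent of the resolution. The lower bound ranges over all allowed real-linear operators; it is not asserted for the narrower class of PMRI operators.

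### 4.3 Other Image Priors

Theorem 3.2(iii) converts published entropy estimates into optimal exponents. We give two examples on $[0,1]^m$.

First, bound the $L^2$ norm of $u$ and the total mass of its derivatives of order $r>m/2$. Then $s(K)=r/m$ [4], and the optimal exponent is $2+2r/m+2a$. For second-order total variation in the plane, it is $4+2a$.

Second, require $u$ to be convex with $|u|\le1$. Then $s(K)=2/m$ [6]. For $m\le3$, the optimal exponent is $2+4/m+2a$.

## 5 Conclusion

For least squares over any bounded closed convex set, with $\sigma_j(A)\le j^{-a}$, the optimal deterministic convergence exponent is $1+2p+2a$. The geometry of the set and the ill-conditioning of the operator contribute separately. A single scheme, which keeps the constraint exact and approximates only $A^*A$, attains this exponent for every such set. For general regularizers with bounded domain, approximate faces determine the optimal exponent whenever $\gamma_{\rm tree}\le3+2a$.

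We have not proved that $\gamma_{\rm opt}=\gamma_{\rm tree}$ for every regularizer above that threshold, and our lower bounds do not cover randomized algorithms. Algorithm 1 also assumes exact arithmetic and the ability to compute its subspaces and centers. The results therefore concern the number of multiplications and do not establish a reduction in running time.
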